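# HALO: Robust Matrix Completion without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for exact matrix completion from uniformly random entries assume that the unknown matrix is incoherent, or well spread in a similar quantitative sense. We remove this assumption with a polynomial-time two-stage method named *HALO*. Suppose each entry of an $n\times n$ matrix is observed with probability $p$. With high probability, and simultaneously for **every** matrix of rank at most $r$, the first stage recovers all entries outside $O(r\log n/p)$ rows and columns to any accuracy. The sample size does not depend on the accuracy, the coherence or the condition number. If an adversary also corrupts $f$ whole rows or columns, and $t$ further observations in each of the others, the loss is $O(f+r(t+\log n)/p)$ rows and columns. This order is optimal for $n^{-0.99}\le p\le 1/8$. The second stage recovers the entire matrix exactly under a condition on ranks alone. In particular, any fixed rational matrix of rank $r\le n/2$ with nonzero $r\times r$ minors is recovered in polynomial time from $O(rn\log n)$ entries.

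## 1 INTRODUCTION

Matrix completion asks for a low-rank matrix given a random subset of its entries. Since Candès and Recht (2009), its algorithmic theory has rested on *incoherence*: every coordinate has leverage at most $\mu r/n$ in the row and column spaces. The usual justification is that a matrix with one nonzero entry cannot be recovered.

That example only shows that a few rows and columns may be lost, and incoherence excludes much more. Consider

$$L_{ij}=\sum_{k=0}^{r-1}2^{(i+j)k},\qquad 2\le r\le n/2 .$$

Every $r\times r$ minor is a product of two nonzero Vandermonde determinants, so no row or column is indispensable. Yet the column space contains $(2^i)_i$, so $\mu r/n\ge 3/4$, and guarantees based on incoherence ask for all $n^2$ entries. This leads to a basic question:

> *Can an arbitrary rank-$r$ matrix be completed in polynomial time from $O(rn\log n)$ uniformly random entries, apart from a small fraction of rows and columns?*

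We answer it affirmatively, also in the presence of corruptions. HALO (HAlving Lines for lOw-rank completion) repeatedly rescales rows and columns while it fits the same set of observations. Our contributions are:

- We identify two obstacles, hidden errors and accumulated losses, and give a sampling inequality that holds uniformly over a convex class of matrices (Sec. 3).
- We design HALO, whose running time is polynomial in the dimensions, the rank and the number of bits of accuracy (Sec. 4).
- We bound the number of lost rows and columns for all low-rank matrices and prove a matching lower bound. We also prove exact recovery of the whole matrix when its rank survives the deletion of that many rows or columns (Sec. 5).

## 2 RELATED WORKS

**Completion with incoherence.** Candès and Tao (2010) showed that order $\mu rn\log n$ entries are necessary. Ding and Chen (2020) came within a factor $\log(2\mu r)$, and Hariri (2026) and Yan et al. (2026) closed the gap. Cherapanamjeri et al. (2017) tolerate a $c/(\mu r)$ fraction of corruptions per row and column, with a sample size quadratic in $\mu r$. Chen et al. (2016) tolerate corrupted columns. Bhojanapalli and Jain (2014) use one sampling pattern for many matrices, with order $\mu^2r^2n$ entries and a stronger incoherence condition. All these guarantees are vacuous for the example above.

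**Completion without incoherence.** Chen et al. (2015) complete any matrix when entries are sampled according to its leverage scores. Algebraic work (Király et al., 2015; Pimentel-Alarcón et al., 2016) studies when a generic matrix is determined by its observations, but gives no polynomial-time algorithm at our sample size. For worst-case patterns there is evidence of hardness (Hardt et al., 2014).

The closest work is Kelner et al. (2023), who introduced the plan of completing most rows and columns first and repairing the rest afterwards. They approximate a fixed, arbitrary matrix on 99% of its rows and columns from about $nr^{1+o(1)}$ entries, and their algorithm is much faster than ours. Each iteration uses fresh samples, so the sample size grows with the accuracy. Their full recovery needs quantitatively regular subspaces. To our knowledge, our two theorems are new even without corruptions.

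**Techniques.**

- Our convex class is a version of the local max-norm ball of Foygel et al. (2012). Foygel and Srebro (2011) give related uniform bounds with additional logarithms.
- Our sampling proof combines a level-set argument, as in Haviv and Regev (2016), with a potential argument in the style of online matrix prediction (Hazan et al., 2012; Christiano, 2014). The potential is the variational form of the Bures fidelity.
- Reweighting rows to reduce leverage appears in Cohen et al. (2015).
- Stage 2 uses filtering by greedy matchings (Lattanzi et al., 2011) and submodular minimization, which Hardt and Moitra (2013) applied to subspace recovery.
- Bao et al. (2024) analyze a trimmed subspace fit by noting that the retained honest vectors still span the true subspace. We use this argument in Stage 2. Assumption 5.3 is a form of their spanning condition without its singular value margin.

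## 3 MATRIX COMPLETION WITHOUT INCOHERENCE

**Setup.** Let $L\in\mathbb R^{m\times n}$ have rank at most $r$, where $r\ge1$, and let $N=m+n\ge3$. A *line* is a row or a column. An entry is *outside* a set of lines if neither its row nor its column is in the set. The set $\Omega$ contains each entry independently with probability $p$, and the learner receives $\Omega$ and rational values $Y_{ij}$ for $(i,j)\in\Omega$.

We write $\|H\|_\Omega^2=\sum_{\Omega}H_{ij}^2$ and $\|H\|_*$ for the nuclear norm. The quantity $\mathrm{tail}_R(H)=\sum_{a>R}\sigma_a(H)$ is the nuclear distance from $H$ to the matrices of rank at most $R$. Logarithms are natural unless indicated.

**Corruptions.** The observations are *$(f,t)$-corrupted* if $Y=L$ on $\Omega$ except on

- a set $\mathcal B$ of at most $f$ lines, and
- a set $S\subseteq\Omega$ with at most $t$ entries in each line.

Let $\Omega^\circ=\Omega\setminus S$. The learner knows $r,p,f,t$, but not $\mathcal B$ or $S$.

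### 3.1 Sampling Flat Matrices

**Definition 3.1 (Flat matrices).** For $s\ge1$, let $\mathcal K_s$ consist of all matrices $H_{ij}=\langle z_i,z_j\rangle$, with one vector $z_k$ for each line $k$, such that

$$\max_k\|z_k\|^2\le1,\qquad \sum_k\|z_k\|^2\le s .$$

These constraints are linear in the Gram matrix, so $\mathcal K_s$ is convex. It is also symmetric, and closed under multiplying lines by factors in $[0,1]$. Every $H\in\mathcal K_s$ satisfies

$$|H_{ij}|\le1,\qquad \|H\|_*\le s/2,\qquad \sum_{S}|H_{ij}|\le ts/2. \tag{1}$$

The last bound uses $|H_{ij}|\le(\|z_i\|^2+\|z_j\|^2)/2$.

**Proposition 3.2 (Uniform sampling inequality).** Let $A=10^5$. With probability at least $1-N^{-10}$, for all $s\ge1$ and all $H\in\mathcal K_s$,

$$p\|H\|_F^2\le A\big(\|H\|_\Omega^2+s\log N\big),\qquad \|H\|_\Omega^2\le A\big(p\|H\|_F^2+s\log N\big).$$

This is the only property of $\Omega$ that Stage 1 uses.

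### 3.2 Challenges of Coherent Matrices

**Hidden errors.** A low-rank error can be huge while its observed entries are small. We show that such an error becomes flat once a few lines are removed (Lemma A.1). This needs no prior bound on the error, so the analysis can choose the exceptional lines afresh in every round.

**Accumulated losses.** Each round leaves some lines poorly fitted. Discarding them would make the loss grow with the number of rounds. HALO instead halves their weights. A line that is halved only occasionally still converges, and two potential functions bound the total number of halvings.

## 4 PROPOSED HALO ALGORITHM

### 4.1 Stage 1: Completing Most Lines

Fix the absolute constants

$$\kappa=\frac1{256A},\qquad \theta=\frac{\kappa}{25A},\qquad \lambda=\frac{\theta^2}{56A},$$

and the parameters

$$R=4r,\qquad \Delta=\Big\lceil\max\Big\{\frac fR,\ \frac{10(t+\log N)}{\lambda p}\Big\}\Big\rceil,\qquad s=R\Delta,\qquad \tau=\theta\Delta .$$

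The algorithm keeps a gain $g$ and a weight $w_k$ for each line. Put $\tilde L_{ij}=gw_iw_jL_{ij}$ and $\tilde Y_{ij}=gw_iw_jY_{ij}$. It also keeps an estimate $M$ of $\tilde L$, with residual $Q=\tilde Y-M$ on $\Omega$. *Halving* line $k$ halves both $w_k$ and line $k$ of $M$. It therefore also halves that line of $\tilde L$ and of $Q$.

The *energy* of a line is the sum of $\min(Q_{ij}^2,1)$ over its observed entries. If $M=\sum_a\sigma_au_av_a^\top$ is a singular value decomposition, the *leverage* of row $i$ is

$$\ell_i=\sum_a u_a(i)^2\frac{\sigma_a}{\tau+\sigma_a}.$$

Column leverages use $v_a$ instead. The map $\mathrm{clip}$ projects each entry onto $[-1,1]$.

> **Algorithm 1: HALO, Stage 1**
>
> **Input:** the observations and an accuracy $\varepsilon\in(0,1]$.
>
> Set $B=\max(1,\max_\Omega|Y_{ij}|)$, $M=0$, $g=1/(NB)$ and all $w_k=1$.
>
> Repeat $T=\lceil2\log_2(NB/\varepsilon)\rceil$ times:
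>
> 1. **Fit.** Find $H\in\mathcal K_s$ minimizing $\|H-\mathrm{clip}(Q)\|_\Omega^2$ within additive error $s$. Add $H$ to $M$.
> 2. **Balance leverage.** Halve lines with $\ell_k\ge\lambda/(2\Delta)$, one at a time, until all lines have $\ell_k\le\lambda/\Delta$.
> 3. **Shrink and double.** Replace each singular value $\sigma$ of $M$ by $2(\sigma-\tau)_+$, allowing an error of $N^{-2}$ in each entry. Double $g$.
> 4. **Balance energy.** While some line has energy above $\lambda p\Delta$, halve it.
>
> **Output:** $X_{ij}=M_{ij}/(gw_iw_j)$.

### 4.2 Stage 2: Recovering the Remaining Lines

For this stage, $L$ and a full matrix $Y$ are fixed before sampling. The entries of $L$ are rational with denominators at most $2^b$, and $Y-L$ has at most $t_0$ nonzero entries per line. The learner knows $b$ and $t_0$.

Let $q=p/3$. Since $1-(1-q)^3\le p$, the learner can generate from $\Omega$ three independent samples $\Omega_1,\Omega_2,\Omega_3$ of rate $q$. Set

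$$t=\lceil2qt_0+12\log N\rceil,\qquad h=\lceil7t/q\rceil .$$

1. **Round.** Run Stage 1 on $\Omega_1$ with $f=0$ and $\varepsilon=2^{-2b-2}$. Round each entry to the nearest fraction with denominator at most $2^b$. Call the result $X$.
2. **Screen.** Scan the rows in order. If a row has at least $2t+1$ entries of $\Omega_2$ in undeleted columns where $X\ne Y$, delete it and mark $2t+1$ of those columns. Delete a column once it has $t+1$ marks. Run the same procedure from scratch with rows and columns exchanged. Keep the lines that survive both scans.
3. **Prune.** Among the kept lines, choose rows $I$ and columns $J$ minimizing
$$\operatorname{rank}(X_{I,J})+\frac{\text{number of further lines deleted}}{2h}.$$
4. **Extend.** Take a row basis of $X_{I,J}$ and view its columns as vectors indexed by $J$. For each row $i\in[m]$, greedily choose $2t+1$ disjoint bases among the vectors $j$ with $(i,j)\in\Omega_3$. Solve for row $i$ on $J$ from the observations on each basis, and take the majority answer. Then recover every column in the same way from the resulting $m\times|J|$ matrix.

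### 4.3 Computational Complexity

We may assume $s\le N$, since otherwise the guarantee below is vacuous. The fit is a bounded semidefinite program. Lemma A.3 bounds the number of halvings by $O(sT)$. A round maps $\|M\|_*$ to at most $2\|M\|_*+s+1$, and $M$ is rounded once per round, so all numbers have polynomial length. The tolerances in steps 1–3 of Algorithm 1 mean that inverse-polynomial absolute accuracy suffices.

For pruning, let $I'$ be the rows kept after screening. Then $\operatorname{rank}(X_{I,J})+|I'\setminus I|$ is the rank of the vectors $\{e_i:i\in I'\setminus I\}$ together with the columns of $X_{I',J}$. The objective is therefore a submodular function of the set $(I'\setminus I)\cup J$.

Submodular minimization, approximate semidefinite programming over bounded sets, and rational rounding take polynomial time (Grötschel et al., 1988). Both stages thus run in time polynomial in $N$, the input length, and $\log(1/\varepsilon)$ or $b$.

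## 5 THEORETICAL ANALYSIS

We first show how many lines any method must lose, and then show that HALO attains this order. All proofs are in Appendix A. The letters $C$ and $c$ denote positive absolute constants.

**Proposition 5.1 (Lower bound for any algorithm).** Let $m=n$, $1/n\le p\le1/8$, $r\le n/2$ and $f\le n$. With probability at least $1/2$ over $\Omega$, there are two matrices of rank at most $r$ that admit identical $(f,t)$-corrupted observations and have the following property. For every $X$, on one of the two matrices, the entries with error at least $1/2$ cannot be covered by fewer than

$$c\min\Big\{n,\ f+\frac{r\,(t+1+\log(np))}{p}\Big\}$$

lines.

**Theorem 5.2 (Completion of every low-rank matrix).** With probability at least $1-N^{-10}$ over $\Omega$, the following holds for every $L$ of rank at most $r$, every $(f,t)$-corruption and every $\varepsilon\in(0,1]$. The output of Algorithm 1 satisfies $|X_{ij}-L_{ij}|\le\varepsilon$ outside a set of at most

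$$C\Big(f+\frac{r\,(t+\log N)}{p}\Big)$$

lines.

Here both the matrix and the corruptions may be chosen after seeing $\Omega$. To recover every line, we need that no small set of lines carries information of its own.

**Assumption 5.3 ($d$-redundancy).** Deleting any $d$ rows, or any $d$ columns, does not reduce the rank of $L$. Equivalently, every nonzero vector in its row or column space has more than $d$ nonzero coordinates.

This assumption involves no magnitudes, and it is invariant under nonzero rescaling of lines.

**Theorem 5.4 (Exact recovery).** In the setting of Sec. 4.2, suppose that Assumption 5.3 holds with

$$d\ge Cr\Big(t_0+\frac{\log N}{p}\Big).$$

Then HALO outputs $L$ exactly with probability at least $1-N^{-9}$.

For $n\times n$ matrices we conclude:

- *Partial completion needs no assumption beyond rank.* Without corruptions, $O(rn\log n/\delta)$ entries determine all but $\delta n$ lines, efficiently and to any accuracy.
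- *The loss has optimal order.* Theorem 5.2 matches Proposition 5.1 when $n^{-0.99}\le p\le1/8$.
- *Matrices in general position are recovered entirely.* If $L$ has rank $r\le n/2$ and all its $r\times r$ minors are nonzero, then $d=n-r$. So $O(rn\log n)$ entries suffice, even with a $c/r$ fraction of each line corrupted. This is within a factor $O(\log n)$ of the number of degrees of freedom.

## 6 CONCLUSION

Incoherence is not needed for polynomial-time matrix completion at a nearly optimal sample size. Several limitations remain. Our constants are very large, and we do not treat dense noise. Stage 1 alone does not identify the exceptional lines. Finally, $\mu$-incoherence only guarantees redundancy of order $n/(\mu r)$, so Theorem 5.4 does not subsume the optimal bounds for incoherent matrices.

## References

- W. Bao, J. Wu, J. He. BOBA: Byzantine-robust federated learning with label skewness. *AISTATS*, 2024.
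- S. Bhojanapalli, P. Jain. Universal matrix completion. *ICML*, 2014.
- E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- E. Candès, T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
- Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward. Completing any low-rank matrix, provably. *JMLR*, 2015.
- Y. Chen, H. Xu, C. Caramanis, S. Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. *IEEE Trans. Inf. Theory*, 2016.
- Y. Cherapanamjeri, K. Gupta, P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.
- P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- L. Ding, Y. Chen. Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Trans. Inf. Theory*, 2020.
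- R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.
- R. Foygel, N. Srebro, R. Salakhutdinov. Matrix reconstruction with the local max norm. *NeurIPS*, 2012.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. *COLT*, 2014.
- M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.
- E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
- I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.
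- F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.
- S. Lattanzi, B. Moseley, S. Suri, S. Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. *SPAA*, 2011.
- D. Pimentel-Alarcón, N. Boston, R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.*, 2016.
- H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

## A MISSING PROOFS

We use four standard facts.

- Multiplying lines by factors in $[0,1]$ increases no singular value.
- *Mirsky's inequality:* $\sum_a|\sigma_a(M+H)-\sigma_a(M)|\le\|H\|_*$.
- *Klein's inequality:* if $\phi$ is concave and differentiable on $(0,\infty)$ and $P,P'\succ0$, then $\operatorname{tr}\phi(P')\le\operatorname{tr}\phi(P)+\operatorname{tr}[\phi'(P)(P'-P)]$.
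- For a fixed set $F$ of entries, $\mathbb Ee^{-|F\cap\Omega|}\le e^{-p|F|/2}$ and $\mathbb Ee^{|F\cap\Omega|}\le e^{2p|F|}$. Hence each of the following two inequalities fails with probability at most $e^{-x}$:

$$p|F|/2-x\ \le\ |F\cap\Omega|\ \le\ 2p|F|+x. \tag{2}$$

### A.1 Proof of Proposition 3.2

We approximate the level sets of $H$ by sets with short descriptions, and apply (2) to all such sets.

**Step 1: A greedy approximation.** Let $H\in\mathcal K_s$, and let $K$ be the Gram matrix of its vectors $z_k$. Let $\omega_k$ be the smallest positive multiple of $1/N$ that is at least $\|z_k\|^2$. Then $\omega_k\le1$ and $\sum_k\omega_k\le2s$. Put $\Lambda=\operatorname{diag}(\omega)$. For $\Theta\succ0$ define

$$\Sigma=\Theta^{-1}\Lambda\Theta^{-1},\qquad P(\Theta)=\operatorname{tr}(\Theta K)+\operatorname{tr}(\Theta^{-1}\Lambda).$$

Then $P\ge0$ and $P(I)\le3s$.

A *test* consists of a row $i$, a column $j$ and a sign. For a test, put

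$$x=\tfrac12\Big(\frac{e_i}{\sqrt{\omega_i}}\pm\frac{e_j}{\sqrt{\omega_j}}\Big),\qquad u=\min(\omega_i,\omega_j),$$

$$\alpha=x^\top Kx\le1,\qquad \beta=x^\top\Sigma x,\qquad \delta=\min(1,|\alpha-\beta|).$$

Its *violation* is $u\delta^2$.

Start at $\Theta=I$. While the largest violation exceeds $N^{-2}$, take a test attaining it. Let $\eta$ be the power of two in $(\delta/12,\delta/6]$, and update

$$\Theta\leftarrow\Theta+\operatorname{sign}(\beta-\alpha)\,\eta u\,xx^\top .$$

**Step 2: Each update lowers $P$.** Let $\zeta=u\,x^\top\Theta^{-1}x$. By Cauchy–Schwarz,

$$\zeta\le u\sqrt{\beta}\sqrt{x^\top\Lambda^{-1}x}\le\sqrt\beta .$$

Suppose $\beta>\alpha$. By the Sherman–Morrison formula, $P$ decreases by

$$\eta u\Big(\frac{\beta}{1+\eta\zeta}-\alpha\Big)\ge\eta u\Big(\frac{\beta}{1+\eta\sqrt\beta}-\alpha\Big)\ge\eta u(\delta-3\eta).$$

For the last inequality, the fraction is increasing in $\beta$. At the point $\alpha+\delta\le\min(\beta,2)$ it is at least $\alpha+\delta-2^{3/2}\eta$.

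Suppose $\beta<\alpha$. Then $\beta\le1$, $\zeta\le1$ and $\delta=\alpha-\beta$. The new $\Theta$ is positive definite because $\eta\zeta<1$. The decrease is

$$\eta u\Big(\alpha-\frac{\beta}{1-\eta\zeta}\Big)\ge\eta u\Big(\delta-\frac{\eta}{1-\eta}\Big)\ge\eta u(\delta-3\eta).$$

In both cases the decrease is at least $u\delta^2/24$. So the process stops, and the violations of all its updates sum to at most $72s$.

**Step 3: Level sets.** Fix $y\ge N^{-2}$. Consider the first time when all violations are at most $y$. Let $\nu(y)$ be the number of updates made until then, and let $\Sigma$ be the matrix at that time. Put

$$Z(y)=\{k:\omega_k>y\},\qquad F(y)=\{(i,j):i,j\in Z(y),\ |\Sigma_{ij}|>3\sqrt y\}.$$

If $i,j\in Z(y)$, then $u>y$, so both tests for $(i,j)$ have $|\alpha-\beta|\le\sqrt{y/u}$. Subtracting the two tests gives

$$|H_{ij}-\Sigma_{ij}|\le2\sqrt{\omega_i\omega_j\,y/u}\le2\sqrt y .$$

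Every other entry has $H_{ij}^2\le\omega_i\omega_j\le y$. Hence

$$\{H_{ij}^2>25y\}\subseteq F(y)\subseteq\{H_{ij}^2>y\}. \tag{3}$$

Let $k(y)=|Z(y)|+\nu(y)$. Each of the first $\nu(y)$ updates has violation above $y$, so

$$\int_{N^{-2}}^\infty k(y)\,dy\le2s+72s=74s. \tag{4}$$

**Step 4: Counting.** Each of the first $\nu(y)$ updates has $u>y$, so it involves only lines in $Z(y)$. Therefore $\Sigma$ restricted to $Z(y)$ is determined by a word of length $k(y)$. The word lists the lines of $Z(y)$ with their weights, followed by the updates.

A line with its weight has at most $N^2$ possibilities. An update is given by an entry, two signs and a power of two in $(1/(12N),1/6]$, so it has at most $2N^3$ possibilities. The alphabet thus has at most $N^5$ letters. Each word yields at most $mn+1\le N^2$ sets as the threshold varies.

It follows that all sets $F(y)$ with $k(y)=k\ge1$ lie in a fixed family of at most $N^{7k}$ sets. This family does not depend on $H$ or $s$. If $k(y)=0$, then $F(y)$ is empty.

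Apply (2) to these families with $x=19k\log N$. The total failure probability is at most $2\sum_{k\ge1}N^{-12k}\le N^{-10}$. On the good event, (3) and (4) give

$$
\begin{aligned}
p\|H\|_F^2&=25\int_0^\infty p\,\#\{H_{ij}^2>25y\}\,dy\\
&\le25+25\int_{N^{-2}}^\infty\big(2|F(y)\cap\Omega|+38k(y)\log N\big)\,dy\\
&\le 25+50\|H\|_\Omega^2+70300\,s\log N .
\end{aligned}
$$

In the same way, the upper bound in (2) gives $\|H\|_\Omega^2\le25+50p\|H\|_F^2+35150\,s\log N$. Both claims follow because $s\log N\ge1$. ∎

### A.2 Proof of Theorem 5.2

Assume the event of Proposition 3.2. The rest of the argument is deterministic. Write $\mathcal K=\mathcal K_s$ and $\Gamma=ps\Delta$. The choice of $\Delta$ gives

$$s\ge\max(f,8),\qquad s(t+\log N)\le\lambda\Gamma/10. \tag{5}$$

#### A.2.1 Hidden Errors Occupy Few Lines

**Lemma A.1.** Suppose that $\mathrm{tail}_{2R}(E)\le1$ and $\sum_{\Omega^\circ}\min(E_{ij}^2,1)\le\kappa\Gamma$. Then zeroing at most $s$ lines of $E$ gives a matrix in $\mathcal K$.

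*Proof.* For $a\in(0,1]^N$, let $E^a_{ij}=\sqrt{a_ia_j}\,E_{ij}$. Choose $a$ to minimize

$$\log\big(s/2+2\|E^a\|_*\big)-\frac1s\sum_k\log a_k .$$

A minimizer exists, since the objective is continuous and tends to infinity when any $a_k\to0$.

The singular value decomposition gives vectors with $E^a_{ij}=\langle z_i,z_j\rangle$ and $\sum_k\|z_k\|^2=2\|E^a\|_*=:\xi$. Put $\gamma=1/2+\xi/s$.

If $a_k$ is multiplied by $x$, twice the nuclear norm becomes at most $\xi+(x-1)\|z_k\|^2$. So among feasible $x$, the function

$$x\mapsto\log\big(s\gamma+(x-1)\|z_k\|^2\big)-\tfrac1s\log x$$

is minimized at $x=1$. Decreasing $x$ is always feasible, which gives $\|z_k\|^2\le\gamma$. If $a_k<1$, increasing $x$ is also feasible, which gives $\|z_k\|^2=\gamma$.

Consequently $E^a\in\gamma\mathcal K$, and at most $\xi/\gamma\le s$ lines have $a_k<1$. If $\gamma\le1$, zeroing these lines proves the lemma.

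Suppose $\gamma>1$, and let $G=E^a/\gamma\in\mathcal K$. Then $\xi>s/2$, so $\gamma<2\xi/s$ and

$$\|G\|_*=\frac{\xi}{2\gamma}>\frac s4 .$$

On the other hand, $G_{ij}^2\le\min(E_{ij}^2,1)$, so (1) gives $\|G\|_\Omega^2\le\kappa\Gamma+ts/2$. By Proposition 3.2 and (5),

$$\|G\|_F^2\le2A\kappa\,s\Delta=s\Delta/128 .$$

Since $\mathrm{tail}_{2R}(G)\le1$, we obtain

$$\|G\|_*\le\sqrt{2R}\,\|G\|_F+1\le s/8+1\le s/4,$$

a contradiction. ∎

#### A.2.2 Analysis of One Round

**Lemma A.2.** Initially and after every round:

- **(I1)** $\mathrm{tail}_R(M)\le1$;
- **(I2)** $\sum_{\Omega^\circ}\min(Q_{ij}^2,1)\le\kappa\Gamma$;
- **(I3)** every line has energy at most $\lambda p\Delta$.

*Proof.* Initially $M=0$ and $\|Q\|_\Omega^2\le1$, so all three statements hold. Assume they hold at the start of a round. Both loops terminate, because each halving lowers a finite nonnegative potential by a fixed amount. This is shown in the proof of Lemma A.3, without using the invariants.

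**Step 1: A flat target.** Apply Lemma A.1 to $\tilde L-M$ with the lines of $\mathcal B$ zeroed. Its hypotheses follow from (I1), (I2) and $r\le R$. We obtain a set $W\supseteq\mathcal B$ of at most $2s$ lines such that

$$E^\circ:=(\tilde L-M\text{ with the lines of }W\text{ zeroed})\in\mathcal K. \tag{6}$$

**Step 2: The fit.** Outside $W$, we have $\mathrm{clip}(Q)=Q=E^\circ$ on $\Omega^\circ$. So on $\Omega$ we can write $\mathrm{clip}(Q)-E^\circ=G_1+G_2$, where

- $G_1$ is supported on the lines of $W$, and $\|G_1\|_\Omega^2\le2\lambda\Gamma$ by (I3);
- $G_2$ is supported on $S$, with entries at most $2$ in absolute value.

Let $V=H-E^\circ\in2\mathcal K$. Comparing the objective at $H$ and at $E^\circ$, and using (1),

$$\|V\|_\Omega^2\le2\langle V,G_1+G_2\rangle+s\le\tfrac12\|V\|_\Omega^2+4\lambda\Gamma+4ts+s .$$

Now use (5), and then apply Proposition 3.2 to $V/2$. This gives

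$$\|V\|_\Omega^2\le9\lambda\Gamma,\qquad \|V\|_F^2\le10A\lambda\,s\Delta. \tag{7}$$

From here on, $M$ and $\tilde L$ denote the matrices after leverage balancing. Outside $W$, we have $M-\tilde L=V'$ with $|V'_{ij}|\le|V_{ij}|$.

**Step 3: At most $R$ singular values exceed $\tau$.** Let $\rho(M)=\sum_a\sigma_a^2/(\tau^2+\sigma_a^2)$. Define *ridge scores* in the same way as leverages, with $\sigma^2/(\tau^2+\sigma^2)$ in place of $\sigma/(\tau+\sigma)$. The row scores sum to $\rho(M)$, and so do the column scores. Each score is at most twice the leverage, hence at most $2\lambda/\Delta$.

A row $x$ has score $x^\top(\tau^2I+M^\top M)^{-1}x$. The column scores are the diagonal entries of $I-\tau^2(\tau^2I+M^\top M)^{-1}$. Zeroing rows decreases $M^\top M$ in the semidefinite order. So it can only increase the scores of the remaining rows, and it can only decrease the column scores. In particular, $\rho$ drops by at most the total score of the zeroed rows. The same holds with rows and columns exchanged.

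Zero first the rows and then the columns of $W$, and call the result $M^\circ$. Then

$$\rho(M^\circ)\ge\rho(M)-2s\cdot2\lambda/\Delta=\rho(M)-4\lambda R .$$

Also, $M^\circ$ is within Frobenius distance $\|V\|_F$ of a matrix of rank at most $r$. Hence $\rho(M^\circ)\le r+\|V\|_F^2/\tau^2$. By (7), the number of singular values of $M$ above $\tau$ is at most

$$2\rho(M)\le2r+8\lambda R+20A\lambda R/\theta^2\le R. \tag{8}$$

**Step 4: The shrinkage is small on $\Omega$.** Let $D=\sum_a\min(\sigma_a,\tau)u_av_a^\top$. By (I1) and (1), $\mathrm{tail}_R(M)\le1+s/2$. Therefore

$$\|D\|_*\le R\tau+1+s/2\le s,\qquad \|D\|_F^2\le\tau\|D\|_*\le\theta s\Delta .$$

Since $\min(\sigma,\tau)\le2\tau\sigma/(\tau+\sigma)$, the singular value decomposition represents $D$ by vectors with

$$\|z_k\|^2\le2\tau\ell_k\le2\theta\lambda,\qquad \sum_k\|z_k\|^2\le2s .$$

So $D\in2\mathcal K$. Proposition 3.2 and (5) give

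$$\|D\|_\Omega^2\le A(\theta\Gamma+4s\log N)\le2A\theta\Gamma. \tag{9}$$

**Step 5: The invariants.** Shrinking and doubling produces $2(M-D)+\Xi$, where the rounding error satisfies $\sum_{ij}|\Xi_{ij}|\le1$. By (8), $M-D$ has rank at most $R$. This gives (I1), which later halvings preserve. Energy balancing gives (I3).

On $\Omega^\circ$ outside $W$, the residual before energy balancing is $-2V'+2D-\Xi$. Halving only reduces its entries in absolute value. By (7) and (9), these entries contribute at most

$$108\lambda\Gamma+24A\theta\Gamma+3$$

to the sum in (I2). By the new (I3), the lines of $W$ contribute at most $2\lambda\Gamma$. The total is at most

$$(111\lambda+24A\theta)\Gamma\le25A\theta\Gamma=\kappa\Gamma .$$

This proves (I2). ∎

#### A.2.3 Bounded Number of Halvings

**Lemma A.3.** Algorithm 1 performs at most $22Ts/(\theta\lambda)$ halvings.

*Proof.* Consider the nonnegative potentials

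$$\Phi=\sum_a\log(1+\sigma_a(M)/\tau),\qquad \Psi=\sum_{\Omega^\circ}\log(1+Q_{ij}^2).$$

Initially $\Phi=0$ and $\Psi\le1$. No halving increases either potential.

**Step 1: Leverage halvings.** Halving row $i$, with row vector $x$, replaces $M^\top M$ by $M^\top M-\frac34xx^\top$. Both matrices are positive definite on the row space of $M$. Apply Klein's inequality on that space, with $\phi(z)=\log(1+\sqrt z/\tau)$. It shows that $\Phi$ drops by at least

$$\tfrac34\,x^\top\phi'(M^\top M)\,x=\tfrac38\,\ell_i\ge\frac{3\lambda}{16\Delta}.$$

Columns are symmetric.

By Mirsky's inequality, the fit and the rounding together raise $\Phi$ by at most $(s/2+1)/\tau\le R/\theta$. By (8), shrinking and doubling raises it by at most $R\log2$. So each round adds at most $2R/\theta$. Hence there are at most $11Ts/(\theta\lambda)$ leverage halvings.

**Step 2: Energy halvings.** When a line is halved for its energy, its entries in $\Omega^\circ$ carry energy at least $\lambda p\Delta-t\ge\lambda p\Delta/2$. Moreover,

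$$\log(1+x^2)-\log(1+x^2/4)\ge\tfrac38\min(x^2,1).$$

So $\Psi$ drops by at least $3\lambda p\Delta/16$.

During steps 1–3 of Algorithm 1, a residual entry $x$ becomes

$$x'=2\chi(x-H_{ij})+2D_{ij}-\Xi_{ij}$$

for some $\chi\in(0,1]$. Hence $x'^2\le16(x^2+H_{ij}^2+D_{ij}^2+\Xi_{ij}^2)$, and

$$\log\frac{1+x'^2}{1+x^2}\le16\big(\min(x^2,1)+H_{ij}^2+D_{ij}^2+\Xi_{ij}^2\big).$$

On $\Omega^\circ$ we have $(E^\circ_{ij})^2\le\min(x^2,1)$. So (I2) and (7) give $\sum_{\Omega^\circ}H_{ij}^2\le(2\kappa+18\lambda)\Gamma$. Together with (9), each round raises $\Psi$ by at most

$$16(3\kappa+19\lambda+2A\theta)\Gamma\le64\kappa\Gamma\le\Gamma .$$

The number of energy halvings is therefore at most $16(1+T\Gamma)/(3\lambda p\Delta)\le11Ts/\lambda$. ∎

#### A.2.4 Completing the Proof

After the last round, (I1) and (I2) hold. As in (6), we have $|\tilde L_{ij}-M_{ij}|\le1$ outside at most $2s$ lines. By Lemma A.3, at most $88s/(\theta\lambda)$ lines were halved more than $T/4$ times. Outside both sets,

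$$|X_{ij}-L_{ij}|\le\frac1{gw_iw_j}\le NB\,2^{-T}\,2^{T/2}\le\varepsilon .$$

The two sets contain $O(s)=O(f+r(t+\log N)/p)$ lines. ∎

### A.3 Proof of Theorem 5.4

**Step 1: Rounding.** By (2), except with probability $3N^{-11}$, each of the three samples has at most $t$ corrupted entries in every line. Distinct fractions with denominators at most $2^b$ differ by at least $2^{-2b}$. So by Theorem 5.2, except with probability $N^{-10}$, we have $X=L$ outside a set $W$ of $s_1=O(rt/q)$ lines.

Since $t/q=O(t_0+\log N/p)$, a large enough constant in the theorem ensures

$$8s_1+4rh\le d/2,\qquad qd/4-(r+12)\log N\ge(2t+1)r. \tag{10}$$

**Step 2: Screening makes the error sparse.** Consider the row scan, and a deleted row that is not in $W$. At most $t$ of its $2t+1$ marked disagreements are corrupted. So it puts at least $t+1$ marks on columns of $W$. Each column receives at most $t+1$ marks.

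Therefore the scan deletes at most $s_1$ rows. Counting all marks, it deletes at most $2s_1$ columns. The two scans together delete at most $6s_1$ lines.

When row $i$ is scanned, let $F$ be its set of entries in undeleted columns with $X\ne Y$. This set depends only on $\Omega_1$ and on earlier rows of $\Omega_2$. Except with probability $N^{-12}$, (2) gives

$$|F\cap\Omega_2|\ge q|F|/2-12\log N .$$

If the row survives, then $|F\cap\Omega_2|\le2t$, so $|F|\le6t/q$. The column scan is symmetric.

Hence, except with probability $N^{-11}$, the restriction of $X-L$ to the kept lines has at most $6t/q+t_0\le h$ nonzero entries per line.

**Step 3: Pruning removes the error.** Deleting the lines of $W$ gives objective value at most $r+s_1/(2h)$. So the minimizer deletes at most $2rh+s_1$ further lines, and $\operatorname{rank}(X_{I,J})\le r+s_1/(2h)$.

The error $E=(X-L)_{I,J}$ thus has rank at most $2r+s_1/(2h)$. Choose a basis among its rows. Each row has at most $h$ nonzero entries, so $E$ has at most $2rh+s_1/2$ nonzero columns.

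Let $J_0\subseteq J$ be the set of columns on which $E$ vanishes. By (10), $J_0$ omits at most $d/2$ columns of $L$. Assumption 5.3 shows that the columns in $J_0$ span the column space of $L$. Since $X_{I,J_0}=L_{I,J_0}$, the column space of $X_{I,J}$ contains that of $L_{I,J}$. It therefore contains every column of $E$.

Suppose $E$ has a nonzero column, and delete the at most $h$ rows in its support. This sends a nonzero vector of the column space of $X_{I,J}$ to zero, so the rank drops by at least $1$. The penalty grows by at most $1/2$, which contradicts minimality.

Hence $X_{I,J}=L_{I,J}$. By (10), at most $d/2$ lines have been deleted in total.

**Step 4: Extension.** By Assumption 5.3, $L_{I,J}$ has the same rank $r_0$ as $L$, and its row space is that of $L$ restricted to $J$. If $r_0=0$, we are done. Otherwise let $v_j\in\mathbb Q^{r_0}$, $j\in J$, be the columns of the chosen row basis.

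Every nonzero vector in this row space has more than $d/2$ nonzero coordinates. So every linear hyperplane misses more than $d/2$ of the $v_j$. The $v_j$ span at most $N^{r-1}$ hyperplanes, and they are independent of $\Omega_3$.

Fix a row $i$, and apply (2) with $x=(r+12)\log N$. By (10), except with probability $N^{-13}$, each of these hyperplanes misses at least $(2t+1)r$ of the vectors sampled in row $i$. Every non-spanning subset of the $v_j$ lies in one of these hyperplanes. So the sampled vectors still span after any $2tr$ of them are removed, and the greedy procedure finds $2t+1$ disjoint bases.

At most $t$ of these bases contain a corrupted observation. The majority answer is therefore $L_{i,J}$.

We now know $L_{[m],J}$, whose column space is that of $L$. This space is fixed in advance, so the same argument recovers every column, each with failure probability at most $N^{-13}$.

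The total failure probability is at most $N^{-10}+5N^{-11}\le N^{-9}$. ∎

### A.4 Proof of Proposition 5.1

We compare the zero matrix with a $0/1$ matrix $L'$ of rank at most $r$, whose observations the adversary can make all zero. Suppose that $L'$ has $\nu$ ones in distinct rows and distinct columns. At each of them, $X$ errs by at least $1/2$ on one of the two matrices. For one of the matrices, covering these errors requires at least $\nu/2$ lines.

It suffices to give a construction for whichever term of the bound is largest.

**Corrupted lines.** Let $L'$ equal one on $f$ rows and zero elsewhere, and corrupt those rows. Then $\nu=f$.

For the other terms, set

$$k=\Big\lfloor\min\Big\{\frac n{2r},\ \max\Big(\frac{t+1}{8p},\frac{\log(np)}{4p}\Big)\Big\}\Big\rfloor\ge1 .$$

We obtain $\nu\ge rk/2$ with probability at least $1/2$.

**Corrupted entries.** Suppose $k\le(t+1)/(8p)$. Take $r$ disjoint all-ones $k\times k$ diagonal blocks. By Markov's inequality, a line has more than $t$ observed ones with probability at most $1/8$. Zero all such lines to obtain $L'$.

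The expected number of diagonal ones removed is at most $rk/4$. So with probability at least $1/2$, at least $rk/2$ remain. The adversary sets all remaining observed ones to zero.

**Missing entries.** Suppose $k\le\log(np)/(4p)$. Process $r$ disjoint groups of $k$ rows in order. For each group, try to choose $k$ unused columns that contain no observation in these rows.

At least $n/2$ columns are unused. Each qualifies independently with probability $(1-p)^k\ge(np)^{-1/2}$. The number of qualifying columns is thus binomial with mean at least $\sqrt{np}/(2p)\ge k$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So each group succeeds with conditional probability at least $1/2$.

With probability at least $1/2$, at least $r/2$ groups succeed. Put an all-ones block on each successful group and its columns. No entry of these blocks is observed, and $\nu\ge rk/2$. ∎
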